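# DETECTION LIMITS FOR ENTROPY MEASURES OF SERIAL DEPENDENCE AT MANY OR DISTANT LAGS

Claude

*Autonomous unpublished manuscript*

We determine how small the mutual information of a time series, averaged over $p$ lags, can be and still be detected from $n$ observations. The alternatives are all stationary $m$-dependent series on $[0,1]$ whose bivariate densities are bounded below and lie in a Hölder ball of order $s$. Both $p$ and $m\ge p$ may grow with $n$, and no regularity is required of higher-dimensional distributions. For $s\ge1$, the minimax separation for the square root of the average information has exact order
$$\max\{(n\sqrt p)^{-s/(2s+1)},\ (m/n)^{(s+1)/(s+2)}\}.$$
For $s<1$ there is a third regime, whose rate we find up to a logarithm. When $s=2$, no number of lags gives a rate better than $n^{-9/19}$. We also treat $j$-dependent series whose only dependent pairs are $j$ periods apart, as in Hong and White's (2005) description of their local alternatives. For these, with $s=2$, the usual rate $n^{-2/5}$ is attainable if and only if $j=O(n^{13/25})$.

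KEYWORDS: Entropy, local power, $m$-dependence, minimax lower bound, portmanteau test, serial dependence.

## 1. INTRODUCTION

A TEST OF SERIAL INDEPENDENCE is calibrated on independent data but has to work on dependent data. Most such tests examine the pairs $(X_t,X_{t-j})$. Their power depends on how these pairs are related to one another, and the bivariate distributions say little about that. The issue becomes serious when the lags are numerous or long.

Entropy tests were developed by Robinson (1991), and Granger and Lin (1994) used mutual information to select lags. Hong and White (2005) studied a kernel estimator of the mutual information with bandwidth $h$. Their local power theorem concerns perturbations of size $(nh)^{-1/2}$ at any lag $j=o(n)$. They observed that smoothing keeps this rate short of $n^{-1/2}$. They also proposed a portmanteau statistic over a fixed number $p$ of lags, and left the case $p\to\infty$ aside. It is natural to ask how much any test can gain by pooling lags, and how distant a lag can be before every test loses power.

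For i.i.d. pairs, the optimal rate against $s$-smooth dependence is $n^{-s/(2s+1)}$; see Ingster (1989), Berrett, Kontoyiannis, and Samworth (2021), and Kim, Balakrishnan, and Wasserman (2022). For autocorrelations, pooling $p$ lags gains a factor $p^{1/4}$ per lag (Hong (1996), Guay, Guerre, and Lazarová (2013)). Those power calculations restrict the higher-order structure of the alternative. Yao and Zhou (2026) obtained a root-$n$ separation for an independence problem with fixed block length under summable mixing. None of these results gives the rate for smooth bivariate dependence when the number of lags and the range of dependence both grow.

In this paper we find that rate over all $m$-dependent series with smooth, positive bivariate densities. It is exact for $s\ge1$ and exact up to a logarithm for $s<1$. It is not obtained by replacing $n$ with an effective sample size $n/m$: the range of dependence costs nothing until it reaches a power of $n$. The lower bounds come from three constructions, and a single test matches all three.

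The test borrows an idea from Canonne, Chen, Kamath, Levi, and Waingarten (2021). To test the mean of an arbitrary distribution on the hypercube, they used powers of inner products to certify the variance of an inner-product statistic. Our Lemma A.6 is a version of their result for unbounded vectors. Related checks appear in robust mean testing (Canonne, Hopkins, Li, Liu, and Narayanan (2023)). Our first lower bound uses Ingster's random signs, and the second uses the familiar birthday argument.

Section 2 states the problem, Section 3 gives the rates, and Section 4 constructs the test. Section 5 treats dependence at one distant lag. Proofs are collected in two appendixes. We write $c$ and $C$ for positive constants that do not depend on $n,m,p,j$ or the process, and $\|\cdot\|$ for the Lebesgue $L^2$ norm.

## 2. ENTROPY MEASURES AND THE TESTING PROBLEM

Let $\{X_t\}$ take values in $\mathbb I=[0,1]$, with marginal density $g$, and let $f_j$ be the density of $(X_t,X_{t-j})$. Put $(g\otimes g)(x,y)=g(x)g(y)$. The information at lag $j$, and its average over a set $J$ of $p$ lags, are
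$$\mathcal I(j)=\int f_j\ln\frac{f_j}{g\otimes g},\qquad \bar{\mathcal I}=\frac1p\sum_{j\in J}\mathcal I(j).$$
Unless stated otherwise, $J=\{1,\dots,p\}$. Then $\bar{\mathcal I}$ is the quantity targeted by Hong and White's portmanteau statistic.

Fix $s>0$ and $L\ge2$. Let $\|f\|_{(s)}$ be the usual Hölder norm, which bounds the derivatives of order up to $\lceil s\rceil-1$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of the highest ones. Bounded second derivatives correspond to $s=2$.

**ASSUMPTION A.1:** *The series is strictly stationary and $m$-dependent: $\{X_t:t\le0\}$ is independent of $\{X_t:t>m\}$.*

**ASSUMPTION A.2:** *For every $j\ge1$, $f_j\ge1/L$ and $\|f_j\|_{(s)}\le L$.*

Three or more observations need not have a joint density. Assumption A.2 gives $1/L\le g\le L$. Since $(1+x)\ln(1+x)-x\asymp x^2$ on bounded subsets of $[-1,\infty)$, it also gives
$$\mathcal I(j)\asymp\|\Delta_j\|^2,\qquad \Delta_j\equiv f_j-g\otimes g. \tag{2.1}$$

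The null hypothesis $\mathbb H_0$ is that $\{X_t\}$ is i.i.d. with an unknown density bounded by $L$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $a^*(n,m,p)$ be the infimum of the numbers $a$ for which some level-$\alpha$ test, based on $X_1,\dots,X_n$, has power at least $1-\beta$ against every process satisfying Assumptions A.1 and A.2 with $\bar{\mathcal I}\ge a^2$. By (2.1), $a^*$ is on the scale of a perturbation of the density, like Hong and White's $(nh)^{-1/2}$.

## 3. THE DETECTION BOUNDARY

### 3.1. *Heuristics on Three Ways to Hide Dependence*

Divide $\mathbb I$ into $k$ equal cells. A perturbation of amplitude $a$ that varies from cell to cell is $s$-smooth if $a\lesssim k^{-s}$.

*Diffuse dependence.* Give the $pk^2$ cells of the lag tables independent random signs. This is invisible when $a^2\lesssim k/(n\sqrt p)$. The difficulty is to realize all $p$ tables in a single process.

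*A reused tape.* Fix a random string of $T$ letters, and generate the series by reading stretches of about $m$ letters from random positions. If $T\gg n^2/m$, no part of the tape is read twice, so the sample looks i.i.d. Yet the sampling error in the tape's own lag tables is now a feature of the population, with $a^2\approx k^2/T$.

*Rare episodes.* Episodes of length $m$ can occupy a fraction $m/n$ of the time without appearing in the sample. During an episode the series can stay in a short interval, whose length is limited only by smoothness.

The three mechanisms suggest, respectively, the rates
$$r_1=(n\sqrt p)^{-s/(2s+1)},\qquad r_2=(\sqrt m/n)^{s/(s+1)},\qquad r_3=(m/n)^{(s+1)/(s+2)}.$$
Put $r=\max(r_1,r_2,r_3)$.

### 3.2. *Minimax Rates*

Our main result shows that no other mechanism hides more, apart from a possible logarithm when $s<1$.

**THEOREM 3.1:** *There are $c,C,n_0$, depending only on $(s,L,\alpha,\beta)$, such that the following hold for $n\ge n_0$ and $1\le p\le m\le n$.*

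(a) *$a^*(n,m,p)\le Cr$.*

(b) *If $r_2\le\max(r_1,r_3)$, which is always so when $s\ge1$, then $a^*(n,m,p)\ge cr$.*

(c) *Otherwise, $a^*(n,m,p)\ge cr(\ln n)^{-1/(2s+2)}$.*

*The lower bounds remain valid when the null hypothesis is narrowed to i.i.d.* U[0,1].

The regime in (c) occurs for every $s<1$. With $p=m=n^b$, it is the range $2s/(3s+2)<b<2/(s^2+2s+2)$.

**COROLLARY 3.2:** *Let $s\ge1$.*

(a) *For fixed $p$, $a^*\asymp n^{-s/(2s+1)}$ if and only if $m=O\big(n^{(s^2+s+1)/[(s+1)(2s+1)]}\big)$.*

(b) *We have*
$$\min_{1\le p\le m\le n}a^*(n,m,p)\asymp n^{-3s(s+1)/(5s^2+8s+2)},$$
*and this order is attained at $p=m\asymp n^{(2s^2+2s+2)/(5s^2+8s+2)}$.*

Consider $s=2$. With a fixed number of lags, the rate $n^{-2/5}$ survives dependence of range up to $n^{7/15}$. Among $p$-dependent series, pooling improves the rate per lag until $p\asymp n^{7/19}$, where it is $n^{-9/19}$, and the rate deteriorates thereafter. For general $s\ge1$, pooling beats $n^{-1/2}$ if and only if $s>1+\sqrt3$. It never reaches $n^{-3/5}$.

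## 4. A RATE-OPTIMAL TEST

Let $J\subset\{1,\dots,m\}$ be any set of $p$ lags, and let $m\le n/12$. Fix an integer $d\ge s-1$. Let the vector $e(x)$ list an orthonormal basis of the functions that are polynomials of degree at most $d$ on each of $k$ equal cells. Define
$$\xi_t=e(X_t)-e(X_{t+3m}),\qquad V_1=\Big(m^{-1/2}\sum_{t=m+1}^{2m}\xi_t\otimes\xi_{t-j}\Big)_{j\in J}.$$
The differencing removes the unknown marginal density. Let $V_i$ be the same vector with time shifted by $6m(i-1)$, for $i\le N\equiv\lfloor n/(6m)\rfloor$. Under Assumption A.1 the $V_i$ are i.i.d. Put
$$U_l=\binom N2^{-1}\sum_{i<i'}\langle V_i,V_{i'}\rangle^l\quad(l=1,2),\qquad D=Apk^2,$$
where $A\ge1$ controls the level. We reject $\mathbb H_0$ if
$$U_1>\sqrt D/N,\qquad\text{or}\qquad U_2>D,\qquad\text{or}\qquad\max_i|V_i|^2>D+N. \tag{4.1}$$

The statistic $U_1$ is a quadratic analogue of the entropy portmanteau. Under the alternative its variance can be far larger than under $\mathbb H_0$. The other two checks treat an inflated variance as evidence against $\mathbb H_0$.

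**THEOREM 4.1:** (a) *The test* (4.1) *has level at most $C/A$.*

(b) *If Assumptions* A.1 *and* A.2 *hold and the test accepts with probability greater than $\beta$, then*
$$\bar{\mathcal I}\le C\Big[k^{-2s}+\frac{\sqrt A\,k}{n\sqrt p}+\frac{Ak^2m}{n^2}+r_3^2\Big]. \tag{4.2}$$
*Here $C$ depends only on $(s,L,d,\beta)$.*

Neither $m$ nor $s$ has to be known.

**COROLLARY 4.2:** *Let $J=\{1,\dots,p\}$. Run* (4.1) *for all powers of two $m'\in[p,n/12]$, in place of $m$, and all powers of two $k\le2n$, with $A$ a sufficiently large multiple of $\ln^2n$. Reject if any of these tests rejects. This test has level $\alpha$. Under Assumptions* A.1 *and* A.2 *with $s\le d+1$ and $p\le m\le n/24$, it has power at least $1-\beta$ whenever $\bar{\mathcal I}^{1/2}\ge Cr\ln n$.*

## 5. LOCAL POWER AT A DISTANT LAG

Hong and White (2005, Section 5) describe their local alternatives as $j$-dependent, with serial dependence only at lag $j$. In terms of the entropy measure, this says that $\mathcal I(i)=0$ for $i\ne j$.

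**ASSUMPTION A.3:** *Assumption* A.1 *holds with $m=j$, and $X_t$ is independent of $X_{t-i}$ for every positive $i\ne j$.*

Define $a_0^*(n,j)$ in the same way as $a^*$, with $J=\{j\}$ and with Assumption A.3 in place of A.1.

**THEOREM 5.1:** *Let $s\ge1/\sqrt2$. For $n\ge n_0$, uniformly in $1\le j\le n$,*
$$a_0^*(n,j)\asymp\max\{n^{-s/(2s+1)},\ (j/n)^{(2s+1)/(2s+2)}\}.$$
*In particular, for $s=2$, $a_0^*\asymp n^{-2/5}$ if and only if $j=O(n^{13/25})$.*

The second term is smaller than $r_3$. Thus the absence of dependence at other lags makes dependence at lag $j$ easier to detect. It prevents unseen episodes from concentrating near a point of $\mathbb I^2$, although they can still concentrate near a curve.

At sufficiently long lags, even a known direction of departure is undetectable.

**THEOREM 5.2:** *Let $g$ be a density on $\mathbb I$. Let $|q|\le1$, with $\int q(x,y)g(y)\,dy=\int q(y,x)g(y)\,dy=0$ for all $x$. For every $0<a\le1/8$ and $j\le n$, there is a process satisfying Assumption* A.3 *with $f_j=(g\otimes g)(1+aq)$ whose first $n$ observations are within $8an/j$, in total variation, of an i.i.d. sample from $g$.*

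Take $a=(nh)^{-1/2}$. If $j/\sqrt{n/h}\to\infty$, which is compatible with $j=o(n)$, then no test has nontrivial power against these processes. Hong and White's proof of their local power theorem uses a property stronger than Assumption A.3: pairs at times $t$ and $u$ are independent unless $|t-u|\in\{0,j,2j\}$. Our examples lack that property. They show that it cannot be weakened to Assumption A.3 over the stated range of lags.

## 6. CONCLUSION

For $m$-dependent series with smooth, positive bivariate densities, detection of serial dependence is limited by diffuse dependence, reuse of a fixed sequence, and rare episodes. The resulting rates give the largest possible gain from pooling lags and the longest lag at which the usual rate survives.

We have not removed the logarithm in Theorem 3.1(c), nor treated $s<1/\sqrt2$ in Theorem 5.1. We also do not claim that the kernel entropy statistics themselves attain the bounds. The critical values in (4.1) are conservative and are intended only to establish rates.

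## APPENDIX A: PROOFS OF THEOREMS

We first state two ways to build stationary processes, and a lemma on random signs. All lemmas are proved in Appendix B.

**LEMMA A.1:** *Let $2\le\ell\le n$. Suppose a law on $\mathbb I^\ell$, called the block law, has bivariate densities $\pi_{ii'}$ and a common marginal density $\nu$. There is a stationary $(2\ell-2)$-dependent process that consists of independent copies of the block on disjoint random intervals, with independent uniform variables elsewhere. The law of the intervals depends only on $\ell$, and at most $3n/\ell$ of them meet the sample. Moreover,*
$$\Delta_j=\lambda\sum_{i=j+1}^{\ell}(\pi_{i,i-j}-\nu\otimes\nu)+\gamma_j(\nu-1)\otimes(\nu-1), \tag{A1}$$
*where $1/4\le\lambda\ell\le1/2$ and $|\gamma_j|\le1/4$. If all $\|\pi_{ii'}-1\|_{(s)}\le\delta\le1$, then all $\|f_j-1\|_{(s)}\le C\delta$.*

**LEMMA A.2:** *Let $\pi$ be a bivariate density with both marginals equal to $g$. Let $0<\varrho\le1$ and $\epsilon=1-(1-\varrho)^j$. There is a process satisfying Assumption* A.3 *with marginal $g$ and $\Delta_j=(\epsilon/4)(\pi-g\otimes g)$. Its sample can be generated from $n$ independent draws from $\pi$ by a randomization that depends only on $(g,j,\varrho)$. The sample is within $n\varrho$ of an i.i.d. sample from $g$ in total variation.*

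**LEMMA A.3:** *Let $\varepsilon$ be uniform on $\{-1,1\}^\ell$. Let $S=\sum_{i>i'}\theta_{ii'}\varepsilon_i\varepsilon_{i'}$, and let $\tilde S$ be another such form. Suppose all coefficients lie in $[-b,b]$, with $\ell b\le1$. Then*
$$\big|E[\varepsilon_i\varepsilon_{i'}\sin S]-\theta_{ii'}\big|\le C\ell b^2,\qquad \Big|\frac{\partial}{\partial\theta_{ii'}}\operatorname{cov}(\sin S,\sin\tilde S)\Big|\le Cb.$$

PROOF OF THEOREM 3.1: (a) If $m>n/12$, then $r\ge c$, and the claim follows because $\bar{\mathcal I}$ is bounded. Otherwise apply Theorem 4.1 with a large constant $A$ and $k=\lceil r^{-1/s}\rceil$. Since $1/(n\sqrt p)=r_1^{2+1/s}$ and $m/n^2=r_2^{2+2/s}$, every term in (4.2) is at most $Cr^2$.

(b), (c) To prove $a^*\ge a$, it suffices to find a mixture of admissible processes with $\bar{\mathcal I}\ge a^2$ whose sample law is at total variation distance less than $1-\alpha-\beta$ from the i.i.d. uniform law. Assumption A.2 holds as soon as all $\|f_j-1\|_{(s)}\le1/2$. Below, $\eta$ is a sufficiently small constant. The constants $c$ may depend on $\eta$, but the constants $C$ do not.

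*Step 1: if $pr_1\le1$, then $a^*\ge cr_1$.* Put
$$\ell=\max(2,\lfloor p/2\rfloor+1),\qquad k=\lceil r_1^{-1/s}\rceil,\qquad b=\eta k^{-s},$$
so that $\ell b\le2\eta$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$ and $\int\psi=0$. Put $\psi_u(x)=\psi(kx-u)$ for $0\le u<k$. Let $\sigma_{juv}$, for $1\le j<\ell$ and $0\le u,v<k$, be independent fair signs.

Given $\sigma$, generate a block as follows.

1. Draw independent uniform cell labels $u_1,\dots,u_\ell$.
2. Form $S$ with coefficients $\theta_{ii'}=b\,\sigma_{i-i',u_i,u_{i'}}$. Draw $\varepsilon$ with density $1+\frac12(\sin S-E_\varepsilon\sin S)$ relative to uniform signs, where $E_\varepsilon$ is the uniform average.
3. Draw the $i$th coordinate from the density $k(1+\varepsilon_i\psi_{u_i})$ on cell $u_i$, independently over $i$.

The density of the signs is nonnegative and invariant under $\varepsilon\mapsto-\varepsilon$. Hence $\nu=1$ and
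$$\pi_{ii'}=1+\sum_{u,v}\rho_{ii'}(u,v)\,\psi_u\otimes\psi_v,\qquad \rho_{ii'}(u,v)=E[\varepsilon_i\varepsilon_{i'}\mid u_i=u,\ u_{i'}=v].$$
For $i>i'$ and small $\eta$, Lemma A.3 gives $\sigma_{i-i',u,v}\,\rho_{ii'}(u,v)\in[b/4,3b/4]$. The summands have disjoint supports, so $\|\pi_{ii'}-1\|_{(s)}\le Cbk^s=C\eta$.

For $p\ge2$, Lemma A.1 gives an admissible $p$-dependent process. By (A1), $\|\Delta_j\|\ge cb$ for $j\le\ell/2$. There are at least $p/6$ such lags, so $\bar{\mathcal I}\ge cr_1^2$. For $p=1$, Lemma A.2 with $j=1$ and $\varrho=1$ gives the same conclusion.

In both cases, it is enough to bound the distance for $N_0=\lfloor3n/\ell\rfloor$ independent blocks whose labels and signs are revealed. Uniform labels and signs produce the null law. The chi-squared divergence of the mixture from that law is
$$E[1+H(\sigma,\tilde\sigma)]^{N_0}-1,\qquad H=\tfrac14E_u\operatorname{cov}_\varepsilon(\sin S,\sin\tilde S),$$
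where $\tilde\sigma$ is an independent copy of $\sigma$ and $\tilde S$ uses the same labels as $S$.

The function $H$ is odd in $\sigma$, so it has mean zero given $\tilde\sigma$. Flipping one $\sigma_{juv}$ changes some coefficients by $2b$, and the expected number of these is at most $\ell/k^2$. By Lemma A.3, it changes $H$ by at most $C\ell b^2/k^2$. A centered function $H$ of independent variables with bounded differences $c_i$ satisfies $Ee^{xH}\le\exp(x^2\sum c_i^2/8)$ (McDiarmid (1989)). Since $1+H\ge0$,
$$E(1+H)^{N_0}\le Ee^{N_0H}\le\exp(Cn^2\ell b^4/k^2)\le\exp(C\eta^4).$$
The total variation distance is therefore as small as required.

*Step 2: if $s<1$ and $m\ge2$, then $a^*\ge cr_2(\ln n)^{-1/(2s+2)}$.* Put
$$\ell=\lfloor m/2\rfloor+1,\qquad T=\Big\lceil\frac{9n^2}{\eta\ell}\Big\rceil,\qquad k=\Big\lfloor\Big(\frac{\eta^2T}{\ln n}\Big)^{1/(2s+2)}\Big\rfloor.$$
Then $k\to\infty$ uniformly in $m$. Regard $\mathbb I$ as a circle, and define the tent densities $\kappa_u(x)=k\,(1-k\operatorname{dist}(x,u/k))_+$ for $0\le u<k$. Their average is identically one.

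The tape $(u_t)_{t\in\mathbb Z_T}$ consists of independent uniform labels. Given the tape, generate a block by choosing $\tau$ uniformly in $\mathbb Z_T$ and drawing its coordinates independently from $\kappa_{u_{\tau+1}},\dots,\kappa_{u_{\tau+\ell}}$. For each fixed tape, Lemma A.1 gives a stationary $m$-dependent process.

The probability that two blocks meeting the sample read overlapping parts of the tape is at most
$$\tfrac12(3n/\ell)^2(2\ell/T)\le\eta.$$
Conditionally on any nonoverlapping positions, the sample is exactly i.i.d. uniform once the tape is averaged out. The mixture is thus within $\eta$ of the null law. It remains to show that, with probability $1-o(1)$, the tape gives an admissible and well-separated process. Conditioning on that event adds only $o(1)$ to the distance.

*Smoothness.* For $1\le j<\ell$, let $n_j(u,v)$ count the $t\in\mathbb Z_T$ with $(u_t,u_{t-j})=(u,v)$. Then
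$$\pi_{i,i-j}-1=\sum_{u,v}z_j(u,v)\,\frac{\kappa_u}{k}\otimes\frac{\kappa_v}{k},\qquad z_j=\frac{k^2n_j}{T}-1.$$
The pairs $\{t,t-j\}$ form disjoint cycles, so they split into three matchings. On each matching the count is binomial. Since $T/k^2\ge\ln n$, Bernstein's inequality and a union bound give
$$z^*\equiv\max_{j,u,v}|z_j(u,v)|\le Ck\sqrt{\ln n/T}$$
with probability $1-o(1)$. The function $\pi_{i,i-j}-1$ is bounded by $z^*$ and has Lipschitz constant at most $Ckz^*$. Its Hölder norm is therefore at most $Ck^sz^*\le C\eta$.

*Separation.* Put $\zeta_t=\kappa_{u_t}-1\in L^2(\mathbb I)$. These vectors are i.i.d. and centered, with $\|\zeta_t\|^2=2k/3-1$. Jensen's inequality gives $E\langle\zeta_t,\phi\rangle^2\le\|\phi\|^2$. Let $W_j=T^{-1}\sum_t\zeta_t\otimes\zeta_{t-j}$. Then
$$\pi_{i,i-j}-\nu\otimes\nu=W_j-(\nu-1)\otimes(\nu-1).$$
Put $p'=\min(p,\lfloor\ell/2\rfloor)\ge p/6$. For $j\le p'$, (A1) yields
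$$\|\Delta_j\|\ge\|W_j\|/8-\|\nu-1\|^2,\qquad\text{where }E\|\nu-1\|^2\le k/T.$$
Separating diagonal terms and applying Lemma A.5 below,
$$\frac1{p'}\sum_{j\le p'}\|W_j\|^2=\frac{(2k/3-1)^2}{T}+O_P(k/T).$$
Hence $\bar{\mathcal I}\ge ck^2/T$ with probability $1-o(1)$. Since $T\asymp n^2/m$, this is the claimed bound.

*Step 3: $a^*\ge cr_3$.* Fix a density $\chi\in C_c^\infty(0,1)$. For $w\le1/2$, let $\chi_w=w^{-1}\chi(\cdot/w)$ on $\mathbb I$, so that $\|\chi_w-1\|^2\ge1/(2w)$. Let $R_t$ be i.i.d. Bernoulli with mean $\varrho=\eta/n$, and put $Y_t=\max(R_t,\dots,R_{t-m})$. Given $\{Y_t\}$, draw the $X_t$ independently with densities $1+Y_t(\chi_w-1)$.

This process is stationary and $m$-dependent. Its sample is within $(n+m)\varrho\le2\eta$ of the null law. With $w=\frac12(m/n)^{1/(s+2)}$,
$$\|f_j-1\|_{(s)}\le C\,E(Y_t)\,w^{-2-s}\le C\eta.$$
Also $\Delta_j=\operatorname{cov}(Y_t,Y_{t-j})\,(\chi_w-1)\otimes(\chi_w-1)$. For $j\le\lceil p/2\rceil$,
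$$\operatorname{cov}(Y_t,Y_{t-j})=(1-\varrho)^{m+1+j}\big[1-(1-\varrho)^{m+1-j}\big]\ge cm/n.$$
Thus $\bar{\mathcal I}^{1/2}\ge cm/(nw)\ge cr_3$.

*Step 4: comparison of the rates.* The definitions show that $r_2\le r_1$ if and only if $r_1\sqrt{mp}\le1$. Step 1 therefore applies whenever $r=r_1$, and Step 3 covers $r=r_3$.

If $r_2>r_1$, then $m\ge2$ and $mr_2>1$. Consequently
$$r_2^{(s+1)/s}=(m/n)m^{-1/2}<(m/n)r_2^{1/2},$$
so $r_2<(m/n)^{2s/(s+2)}$. For $s\ge1$ this is at most $r_3$. Hence $r_2>\max(r_1,r_3)$ is possible only for $s<1$, where Step 2 applies. *Q.E.D.*

PROOF OF COROLLARY 3.2: For (a), solve $r_3=O(r_1)$. For (b), $r_3$ increases in $m$, so take $m=p$. Then $r_1$ decreases and $r_3$ increases in $p$, and equating them gives the result. *Q.E.D.*

The upper bounds use three further lemmas.

**LEMMA A.4:** *Let $\|\Delta\|_{(s)}\le C$, let $P$ be the projection of $\Delta$ on the span of $e\otimes e$, and put $M(x)=\sup_y|P(x,y)|$. Then*
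$$\|\Delta-P\|\le Ck^{-s},\qquad\|P\|_\infty\le C\|\Delta\|^{s/(s+1)},\qquad\|M\|\le C\|\Delta\|^{2s/(2s+1)}.$$

**LEMMA A.5:** *Let $(\zeta_t)_{t\in\mathbb Z_T}$ be i.i.d. centered vectors with $|\zeta_t|^2\le Ck$ and covariance operator of norm at most $C$. Let $\mathcal A\subset\mathbb Z_T$, and let $J$ be a set of $p$ integers in $[1,T/2)$. Then*
$$E\Big[\sum_{j\in J}\ \sum_{t\ne u\in\mathcal A}\langle\zeta_t,\zeta_u\rangle\langle\zeta_{t-j},\zeta_{u-j}\rangle\Big]^2\le Cp|\mathcal A|^2k^2.$$

**LEMMA A.6:** *Let $V_1,\dots,V_N$ be arbitrary i.i.d. random vectors, with $N\ge2$ and $D\ge1$. Put $O=\{|V_1|^2>D+N\}$ and $\mu=E[V_1\mathbb 1_{O^c}]$. If* (4.1) *accepts with probability greater than $\beta$, then*
$$\Pr(O)\le C/N,\qquad|\mu|^2\le C(\sqrt D/N+D/N^2),$$
*where $C$ depends only on $\beta$.*

PROOF OF THEOREM 4.1: (a) Under $\mathbb H_0$, the vectors $\xi_1,\dots,\xi_{2m}$ are i.i.d. and centered. They satisfy $|\xi_t|^2\le Ck$, and their covariance $\Gamma$ has norm at most $2L$. Products $\xi_t\otimes\xi_{t-j}$ with distinct $(t,j)$ are uncorrelated. Thus $V_1$ has mean zero and covariance $I_p\otimes\Gamma\otimes\Gamma$. It follows that
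$$EU_2\le Cpk^2,\qquad EU_1^2\le Cpk^2/N^2.$$
By Markov's inequality, each of the first two events in (4.1) has probability at most $C/A$.

In the expansion of $|V_1|^2$, the diagonal terms total at most $Cpk^2$. We may assume that $A$ is large enough for this to be at most $D/2$, since otherwise (a) is trivial. The remaining terms have second moment at most $Cpk^2$, by Lemma A.5 with $T=6m$ and $\mathcal A=\{m+1,\dots,2m\}$. The third event therefore has probability at most
$$\frac{CNpk^2}{(D/2+N)^2}\le\frac CA.$$

(b) Let $P_j$ be the projection of $\Delta_j$, and let $v$ stack the coefficient vectors of the $P_j$, $j\in J$. Put $a^2=p^{-1}\sum_{j\in J}\|\Delta_j\|^2$. Lemma A.4 gives
$$p(a^2-Ck^{-2s})\le|v|^2\le pa^2.$$
The stretches $X_1,\dots,X_{2m}$ and $X_{3m+1},\dots,X_{5m}$ are independent copies of each other. Hence $EV_1=2\sqrt m\,v$, and
$$2\sqrt m\,|v|^2=\langle v,\mu\rangle+E[\langle v,V_1\rangle\mathbb 1_O]. \tag{A2}$$
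Each $(t,j)$ contributes to $\sqrt m\langle v,V_1\rangle$ a signed sum of four values of $P_j$. By Lemma A.4 and Jensen's inequality,
$$|\langle v,V_1\rangle|\le4\sqrt m\sum_{j\in J}\|P_j\|_\infty\le C\sqrt m\,p\,a^{s/(s+1)}.$$
Lemma A.6 and (A2) now yield
$$a^2\le C\Big[k^{-2s}+\frac{a|\mu|}{\sqrt{mp}}+\frac{a^{s/(s+1)}}N\Big]. \tag{A3}$$
Considering the largest term on the right, we obtain
$$a^2\le C\Big[k^{-2s}+\frac{|\mu|^2}{mp}+N^{-2(s+1)/(s+2)}\Big].$$
Insert the bound on $|\mu|^2$, and use $N\asymp n/m$ and (2.1). *Q.E.D.*

PROOF OF COROLLARY 4.2: There are $O(\ln^2n)$ tests, so the level follows from Theorem 4.1(a). Since $r^{-1/s}\le r_2^{-1/s}\le n$, one of the tests has $m\le m'<2m$ and $r^{-1/s}\le k<2r^{-1/s}$. For that test, the right side of (4.2) is at most $CAr^2$. *Q.E.D.*

PROOF OF THEOREM 5.1: Take $m=j$ and $p=1$, and put $r_4=(j/n)^{(2s+1)/(2s+2)}$.

*Upper bound.* We may assume $j\le n/12$. We improve the estimate of the last term in (A2). With $M(x)=\sup_y|P_j(x,y)|$, we have $|\langle v,V_1\rangle|\le2\sqrt m\,\Xi$, where
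$$\Xi=m^{-1}\sum_{t=m+1}^{2m}[M(X_t)+M(X_{t+3m})].$$
No two times in this sum differ by $j$. By Assumption A.3, the $2m$ terms are pairwise independent, so $\operatorname{var}\Xi\le C\|M\|^2/m$. Hence
$$E[\Xi\mathbb 1_O]\le\Pr(O)\,E\Xi+[\Pr(O)\operatorname{var}\Xi]^{1/2}\le C\|M\|(j/n+n^{-1/2}).$$
By Lemma A.4, the last term of (A3) may be replaced by $a^{2s/(2s+1)}(j/n+n^{-1/2})$. When this term is the largest,
$$a\le C(j/n+n^{-1/2})^{(2s+1)/(2s+2)}\le C\max(r_4,r_1),$$
because $(2s+1)^2\ge4s(s+1)$. Choosing $k=\lceil\max(r_1,r_2,r_4)^{-1/s}\rceil$ and a large constant $A$ therefore gives $a_0^*\le C\max(r_1,r_2,r_4)$.

If $r_2>r_1$, then $r_2\sqrt j>1$, and so $r_2^{(s+1)/s}<(j/n)r_2$. This gives $r_2<(j/n)^s\le r_4$ when $2s^2\ge1$. Thus $r_2$ can be dropped from the maximum.

*Lower bound.* Step 1 of the proof of Theorem 3.1, with $\ell=2$ and Lemma A.2 applied at lag $j$, gives $a_0^*\ge cr_1$. Next apply Lemma A.2 with
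$$g=1,\qquad\varrho=\eta/n,\qquad\pi(x,y)=\chi_w(x-y\bmod1),\qquad w=\tfrac12(j/n)^{1/(s+1)}.$$
Then $\epsilon\asymp\eta j/n$, so
$$\|\Delta_j\|_{(s)}\le C\epsilon w^{-1-s}\le C\eta,\qquad\|\Delta_j\|\ge c\epsilon w^{-1/2}\ge cr_4.$$
The sample is within $\eta$ of the null law, and hence $a_0^*\ge cr_4$. *Q.E.D.*

PROOF OF THEOREM 5.2: Apply Lemma A.2 with $\pi=(g\otimes g)(1+q)$ and $\epsilon=4a\le1/2$. Then $\varrho\le-j^{-1}\ln(1-\epsilon)\le8a/j$. *Q.E.D.*

## APPENDIX B: PROOFS OF TECHNICAL LEMMAS

PROOF OF LEMMA A.1: Attach to each time $t$ a Bernoulli variable $R_t$ with mean $1/(2\ell)$, a copy of the block, and a uniform variable, all independent. If $R_t=1$ and $R_{t-1}=\dots=R_{t-\ell+1}=0$, place the block attached to $t$ on $t,\dots,t+\ell-1$. Use the uniform variables at uncovered times.

Starting times are at least $\ell$ apart. The blocks are therefore disjoint, and at most $n/\ell+2\le3n/\ell$ of them meet the sample. A given time is a starting time with probability
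$$\lambda=(2\ell)^{-1}\big(1-(2\ell)^{-1}\big)^{\ell-1}.$$
Each $X_t$ is a fixed function of the variables attached to $t-2\ell+2,\dots,t$. This gives stationarity and the range of dependence.

Let $K_t$ indicate that $t$ is covered. Conditioning on the intervals gives
$$f_j=\lambda\sum_{i=j+1}^{\ell}(\pi_{i,i-j}-\nu\otimes\nu)+E\big[(1+K_t(\nu-1))\otimes(1+K_{t-j}(\nu-1))\big].$$
This implies (A1) with $\gamma_j=\operatorname{cov}(K_t,K_{t-j})$. It also implies the norm bound, since $\|\nu-1\|_{(s)}\le\delta$. *Q.E.D.*

PROOF OF LEMMA A.2: Let $R_t$ and $B_t$ be independent Bernoulli variables with means $\varrho$ and $1/2$. Link $t$ to $t-j$ when
$$B_t(1-B_{t-j})\max(R_t,\dots,R_{t-j+1})=1.$$
This has probability $\epsilon/4$, and no time belongs to two links. Given the links, draw each linked pair $(X_t,X_{t-j})$ from $\pi$ and every other value from $g$, all independently. The process is stationary and has the stated bivariate laws.

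No link joins a time $t\le0$ to a time $t>j$, so these two parts of the series are independent given the links. The conditional law of the first part depends only on links whose later endpoint is at most $0$. That of the second depends only on links whose later endpoint exceeds $2j$. These two sets of links are functions of disjoint sets of the $(R_t,B_t)$, which proves $j$-dependence.

At most $n$ links have both endpoints in the sample. There are none if $R_1=\dots=R_n=0$. The last two claims follow. *Q.E.D.*

PROOF OF LEMMA A.3: Replace $(\varepsilon_i,\varepsilon_{i'})$ by $(x,y)\in[-1,1]^2$. For any smooth function $F$ of the signs,
$$E[\varepsilon_i\varepsilon_{i'}F]=\frac14\int_{[-1,1]^2}E[\partial_x\partial_yF]\,dx\,dy.$$
Uniformly in $(x,y)$, we have $\partial_x\partial_yS=\theta_{ii'}$, $ES^2\le C\ell^2b^2$, and $E(\partial_xS)^2,\ E(\partial_yS)^2\le\ell b^2$. The same bounds hold for $\tilde S$. The first claim follows from
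$$\partial_x\partial_y\sin S=\theta_{ii'}\cos S-\partial_xS\,\partial_yS\,\sin S$$
and $|1-\cos S|\le S^2/2$.

The derivative in the second claim equals $E[\varepsilon_i\varepsilon_{i'}F]$ with $F=\cos S\,(\sin\tilde S-E\sin\tilde S)$. By the chain rule and the Cauchy–Schwarz inequality, $E|\partial_x\partial_yF|\le C(b+\ell b^2)\le Cb$. *Q.E.D.*

PROOF OF LEMMA A.4: For any integer $l\ge1$, on a square of side $1/l$ the function $\Delta$ is uniformly within $Cl^{-s}$ of its Taylor polynomial. Taking $l=k$ gives the first claim. Equivalence of norms on polynomials of bounded degree, in two variables and in one, gives
$$\|\Delta\|_\infty\le C(l\|\Delta\|+l^{-s}),\qquad\sup_y\Delta(x,y)^2\le C\Big(l\int\Delta(x,y)^2dy+l^{-2s}\Big).$$
Integrate the second inequality in $x$, and optimize each over $l$. This proves the other two claims with $\Delta$ in place of $P$.

The projection kernel $\langle e(x),e(x')\rangle$ is bounded by $Ck$ and vanishes unless $x$ and $x'$ share a cell. Hence $M(x)$ is at most $C$ times the average of $\sup_y|\Delta(\cdot,y)|$ over the cell of $x$. Both bounds therefore pass to $P$. *Q.E.D.*

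PROOF OF LEMMA A.5: A summand has four distinct indices unless $u=t\pm j$. In that case it has three, which form a progression with step $j$. Its second moment is at most $Ck^2$. This follows from independence in the first case, and from conditioning on the middle vector in the second.

A summand is linear in each vector whose index occurs in it once. It is therefore orthogonal to every summand that omits such an index. Thus a four-index summand is correlated only with summands on the same four indices. A three-index summand is correlated only with three-index summands containing both its endpoints. In either case there are boundedly many of these, because the roles of the shared indices determine $(t,u,j)$. There are at most $p|\mathcal A|^2$ summands, and the bound follows. *Q.E.D.*

PROOF OF LEMMA A.6: The hypothesis implies $(1-\Pr(O))^N>\beta$, which gives the first claim. On acceptance, every $V_i$ equals its truncation $\tilde V_i=V_i\mathbb 1(|V_i|^2\le D+N)$. So each of $U_1$ and $U_2$, computed from the $\tilde V_i$, is at most its threshold with probability greater than $\beta$.

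Consider any U-statistic $U$ with kernel $H=\langle\phi_1,\phi_2\rangle$, where the $\phi_i$ are bounded i.i.d. vectors. Put
$$\vartheta=EH=|E\phi_1|^2,\qquad x=(EH^2)^{1/2}/N.$$
The matrix $E\phi_1\phi_1'$ has Frobenius norm $Nx$, so $E\langle\phi_1,E\phi_1\rangle^2\le Nx\vartheta$. The variance formula for U-statistics then gives $\operatorname{var}U\le4x\vartheta+4x^2$. If $\Pr(U\le x_0)>\beta$, Chebyshev's inequality gives $\vartheta\le x_0+(\operatorname{var}U/\beta)^{1/2}$, and hence
$$\vartheta\le2x_0+Cx. \tag{B1}$$

First take $\phi_i=\tilde V_i\otimes\tilde V_i$, and put $\omega=E\langle\tilde V_1,\tilde V_2\rangle^2$. Here $x\le(D+N)\sqrt\omega/N$ and $x_0=D$. Thus (B1) yields $\sqrt\omega\le C(\sqrt D+D/N)$. Now take $\phi_i=\tilde V_i$, for which $x=\sqrt\omega/N$ and $x_0=\sqrt D/N$. Then (B1) gives the second claim. *Q.E.D.*
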